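# Piecewise-stationary Bandits with a Reactive Opponent: The Value of Querying the Past

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an $n$-armed bandit over a known horizon $T$ whose reward distribution has at most $k\le T/n$ stationary pieces. The agent does not know $k$, and the changes are made by an opponent who watches it. The agent may query $B\le T$ rewards that it did not receive. We determine, up to logarithmic factors, which guarantees on expected regret can hold for all $k$ at once. If the agent accepts regret $r\ge\sqrt{nT}$ on stationary instances, its optimal regret with $k$ pieces is

$$r+\sqrt{nkT}+T\min\Big\{\frac{nk}{r},\ \sqrt{\frac{nk}{B}},\ \epsilon\Big\}.$$

Here $\epsilon=1$ if queries concern only the current step, and $\epsilon=\min\{1,\sqrt{n/B}\}$ if they may concern any past step. If they reach one step back, the formula holds with $\epsilon=\min\{1,\sqrt n/B^{1/4}\}$, up to a further factor $\sqrt n$. The lower bound rests on a coin that is often biased and seldom changes its bias, yet produces exactly independent fair tosses.

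## 1. Introduction

Some environments change on a schedule of their own. For these, a bandit algorithm need not be told how many changes to expect: it can test for them and adjust its exploration. Other environments change in response to the agent, and hence also in response to its tests. Can the agent still find out how much it should explore?

Yu and Mannor (2009) introduced a piecewise-stationary bandit in which the agent may query past rewards of arms that it did not play. Their algorithm needs no knowledge of the number of changes, but it queries at every step, and they raise the question of trading queries against regret. We study this trade-off in the worst case, against an opponent who reacts to the agent. The following variants of their two examples motivate the model.

**Example 1.1 (Pricing).** A vendor tries out prices and occasionally surveys a customer. A competitor notices both activities and adjusts its own offer. Each experiment may alter the demand that the next experiment measures.

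**Example 1.2 (Investment).** An investor's trades move the market. The investor can also pay to consult recorded returns. The market cannot revise these records, whatever it learns afterwards.

The difference between these examples is polynomial. Take two arms and $\sqrt T$ queries, and require regret of order $\sqrt T$ on stationary instances. Against $\sqrt T$ changes, the best possible regret is as follows, ignoring logarithmic factors.

| A query may concern | Regret |
|---|---|
| the current step | $T$ |
| the current or the previous step | $T^{7/8}$ |
| any step so far | $T^{3/4}$ |

The last rate is also optimal for an agent that is told the number of changes.

The reason is that a reactive opponent can make all observations of the present look exactly stationary. It cannot do the same for the record of the past. The agent can therefore use that record to estimate how much reward it has been missing, with a number of queries that does not depend on the number of changes.

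Section 2 describes the setting and Section 3 reviews related works. Section 4 gives the algorithm and its guarantee. Section 5 proves the lower bound and derives the price of not knowing the number of changes. Section 6 discusses what remains open.

## 2. Setting

There are $n\ge2$ arms and a known horizon $T\ge n$. Let $L=\ln(eT)$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and we set $1/0=\infty$.

### 2.1. Reward Process

At step $t$, the opponent chooses a distribution $f_t$ on $[0,1]^n$ with mean $\beta_t$, and the reward vector $b_t$ is drawn from $f_t$. The choice may depend on private randomness and on all rewards, actions and queries of steps $1,\dots,t-1$.

A *$k$-opponent* is one for which $f_1,\dots,f_T$ always consists of at most $k$ constant pieces. We consider $1\le k\le T/n$. Nothing is assumed about the size of the changes or the gaps between arms.

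### 2.2. Decision-maker

The agent may randomize. At step $t$ it picks an arm $a_t$, using only its earlier observations, and sees $b_t(a_t)$.

**Assumption 2.1 (Queries with reach $w$).** After playing at step $t$, the agent may query, one at a time, entries $b_s(i)$ with $\max\{1,t-w\}\le s\le t$. It makes at most $B$ queries in total, where $0\le B\le T$.

We consider $w\in\{0,1,\infty\}$. In the protocol of Yu and Mannor, the entries of $b_{t-1}$ are queried at step $t$. This corresponds to reach $0$ if the opponent sees these queries before choosing $f_t$. Reach $1$ allows such a query after $f_t$ has been chosen.

### 2.3. Notion of Regret

For a given agent, let

$$R(k)=\sup_{k\text{-opponents}}\ \mathbb E\sum_{t=1}^T\Big(\max_i\beta_t(i)-\beta_t(a_t)\Big).$$

Thus $R(1)$ is the worst regret on stationary instances, and $R(k)$ is nondecreasing in $k$. The achievable functions $R$ will be described by

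$$F_w(r,k)=r+\sqrt{nkT}+T\min\Big\{\frac{nk}{r},\sqrt{\frac{nk}{B}},\epsilon_w\Big\},$$

where

$$\epsilon_0=1,\qquad \epsilon_1=\min\{1,\sqrt n/B^{1/4}\},\qquad \epsilon_\infty=\min\{1,\sqrt{n/B}\}.$$

The three terms in the minimum correspond to exploring by playing, exploring by querying, and auditing by querying.

## 3. Related Works

The related models differ in what the agent observes and in what the opponent may react to.

### 3.1. Non-stationary Bandits

For known $k$, regret $\tilde O(\sqrt{nkT})$ goes back to Auer et al. (2002). When the distributions are fixed in advance, Auer, Gajane and Ortner (2019) and Wei and Luo (2021) attain this rate without knowing $k$, using random tests at many scales. Our audits borrow that pattern. Our lower bound shows that their guarantee cannot extend to reactive opponents. Garivier and Moulines (2011) gave an earlier trade-off between stationary regret and regret after a change, for a constant number of changes.

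### 3.2. Side Observations

Yu and Mannor (2009) obtain logarithmic regret with at least one query per step, given lower bounds on the gaps and on the size of the changes. Avner et al. (2012) decouple the observed arm from the played arm, and Seldin et al. (2014) study paid observations. Lu et al. (2024) obtain near-optimal regret on every interval with one extra observation per step. In these models each observation concerns the latest reward vector.

### 3.3. Adaptive Adversaries

The closest lower bound is due to Marinov and Zimmert (2021). They show that, against an adaptive adversary, no bandit algorithm has optimal switching regret for all numbers of switches at once. The idea of redrawing a hidden arm in response to exploration is theirs. Qian and Wei (2026) and Zhang (2026) study the corresponding question for oblivious adversaries. Concealing a new optimum behind stationary averaged feedback also appears in a recent preprint on linear bandits with drift (arXiv:2612.50364).

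Our lower bound assumes small regret only on i.i.d. instances, charges the opponent for every change of distribution, and allows queries.

### 3.4. Testing and Estimation

Estimating the error of a predictor can be cheaper than learning a good one (Kong & Valiant, 2018). Foster et al. (2019) use this fact for model selection in bandits. Our reach-one audit is a serial-correlation test in the tradition of von Neumann (1941). Arms are chosen by inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020).

## 4. Multi-armed Bandits with Audits

We need one standard component, the fixed-share forecaster of Herbster and Warmuth (1998).

**Lemma 4.1.** *There is a deterministic forecaster that, on any sequence of at most $T$ numbers $y_u\in[0,1]$, makes predictions $m_u\in[0,1]$ such that, for every interval $I$ and every $\theta\in[0,1]$,*

$$\sum_{u\in I}\big[(m_u-y_u)^2-(\theta-y_u)^2\big]\le 6L.$$

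*Proof.* Let $\pi_1$ be uniform on $\{1/T,2/T,\dots,1\}$. Predict the mean $m_u$ of $\pi_u$, and set

$$\pi_{u+1}(x)=(1-1/T)\,\pi_u(x)e^{-(x-y_u)^2/2}/Z_u+1/T^2,$$

where $Z_u=\sum_x\pi_u(x)e^{-(x-y_u)^2/2}$. The function $x\mapsto e^{-(x-y_u)^2/2}$ is concave on $[0,1]$, so $Z_u\le e^{-(m_u-y_u)^2/2}$. Hence

$$(m_u-y_u)^2-(x-y_u)^2\le2\ln\frac{\pi_{u+1}(x)}{\pi_u(x)}+\frac4T.$$

The sum over $I$ is at most $4\ln T+4$. Rounding $\theta$ to the grid costs at most $2$. □

### 4.1. The AE Algorithm

The algorithm (Figure 1) runs one forecaster per arm. It explores at a level $\delta_t$, which it raises when an audit suggests that a good arm has been overlooked. The absolute constant $C_0\ge2$ is fixed in the proof.

> **Input:** $r>0$. Set $B_0=B/(2L)$ and $A_0=0$. Set $\epsilon=\infty$ if $w=0$, $\epsilon^2=C_0n\sqrt{L/B_0}$ if $w=1$, and $\epsilon^2=132nL/B_0$ if $w=\infty$. Let $\Lambda$ be the set of powers of two in $[\epsilon,1]$.
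>
> At each step $t$, using fresh randomness:
>
> 1. **(Play.)** Let $m_t(i)$ be the forecast for arm $i$. Put $m_t^*=\max_im_t(i)$, $g_t(i)=m_t^*-m_t(i)$ and $\delta_t=(r+A_{t-1})/T$. Give arm $i$ probability $\frac{\delta_t}{n(\delta_t+g_t(i))}$, and add the remainder to an arm with $g_t(i)=0$. Draw $a_t$ from the resulting distribution $p_t$.
>
> 2. **(Scout.)** If $B_0\ge4$, then with probability $B_0/(2T)$ query $b_t(i)$ for a uniformly random arm $i$. Feed $b_t(i)$ to the forecaster of each arm $i$ that was played or scouted.
>
> 3. **(Audit.)** If $\Lambda$ is empty, set $A_t=0$. Otherwise proceed as follows.
>
>    *Reach $\infty$.* Select at most one level, taking $d\in\Lambda$ with probability $d/(\epsilon T)$. Let $h_d=\lceil32L/d^2\rceil$. If $t\ge h_d$, query the last $h_d$ rewards of every arm, and raise an alarm if some arm's average is at least $m_t^*+d/2$. Let $A_t$ be $\epsilon T$ times the number of alarms so far.
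>
>    *Reach $1$.* Keep counters $S^d$, $d\in\Lambda$, initially zero. If $t\ge2$, put $s=t-1$. With probability $B_0/(4T)$, choose a uniformly random arm $i$, query $b_s(i)$ and $b_t(i)$, and add to each $S^d$ the amount
>    $$\frac{4nT}{B_0}\cdot\frac{(b_s(i)-m_s(i))(b_t(i)-m_s(i))}{d+g_s(i)}.$$
>    Level $d$ *fires* when $S^d\ge2dT$. Let $A_t=dT$ for the largest level $d$ that has fired so far, and $A_t=0$ if none has.

*Figure 1.* Audited exploration (AE) algorithm. If a query would exceed the budget, the algorithm stops querying and plays arbitrarily.

### 4.2. AE Regret

**Theorem 4.2 (AE regret).** *Suppose that Assumption 2.1 holds, and let $r>0$. For $w\in\{0,\infty\}$, the AE algorithm with input $r$ satisfies*

$$R(k)\lesssim L\,F_w(r,k)\qquad\text{for all }k\le T/n.$$

*For $w=1$, the AE algorithm with input $r\sqrt n$ satisfies $R(k)\lesssim\sqrt n\,L\,F_1(r,k)$ for all $k\le T/n$.*

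*Remark 1.* If $r\ge\sqrt{nT}$, then $F_w(r,1)\le3r$. Thus $r$ is the regret accepted on stationary instances, up to the factors in the theorem.

*Proof of Theorem 4.2.* We check the budget, split the regret into components, and then analyze the two audits. Fix a $k$-opponent. Until the last line of the proof, $r$ denotes the input of the algorithm.

**Step 1 (Budget).** Consider the algorithm without its stopping rule. The numbers of queries at different steps are independent. Scouting uses at most $B_0/2$ queries in expectation, as does the reach-one audit. The reach-$\infty$ audit uses at most

$$\sum_{d\in\Lambda}\frac d\epsilon\cdot\frac{33nL}{d^2}\le\frac{66nL}{\epsilon^2}=\frac{B_0}2$$

queries in expectation, and at most $B_0/4$ in one step. Its selection probabilities sum to at most $2/(\epsilon T)\le1$.

Queries occur only if $B_0\ge4$, so no step uses more than $B_0$ of them. Their total $N$ therefore satisfies $\mathbb Ee^{N/B_0}\le e^{e-1}$, and $P(N>B)\le e^{2-2L}=T^{-2}$. The stopping rule costs at most $1$ in regret, and we ignore it below.

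**Step 2 (Components of the regret).** Let $i_t^*$ be the first maximizer of $\beta_t$, and let $e_t=\beta_t-m_t$. Let $\varphi_t(i)\ge p_t(i)$ be the conditional probability that forecaster $i$ is fed at step $t$. Define

$$Q=\sum_{t,i}\varphi_t(i)e_t(i)^2,\qquad Q^*=\sum_t\varphi_t(i_t^*)e_t(i_t^*)^2.$$

Given the past and $f_t$, the decision to feed arm $i$ is independent of $b_t$, and $(m_t(i)-b_t(i))^2-(\beta_t(i)-b_t(i))^2$ has mean $e_t(i)^2$. Both $\beta_t$ and $i_t^*$ are constant on each piece. Applying Lemma 4.1 pathwise on each piece and taking expectations gives

$$\mathbb EQ\le6nkL,\qquad\mathbb EQ^*\le6kL.\tag{1}$$

Define the *shortfall* $D_t=(\beta_t(i_t^*)-m_t^*)_+$, and let $D=\mathbb E\sum_tD_t$. For each arm $i$,

$$\beta_t(i_t^*)-\beta_t(i)\le D_t+g_t(i)+|e_t(i)|.$$

Also, $\sum_ip_t(i)g_t(i)\le\delta_t$ and $\sum_t\delta_t\le r+A_T$. By (1) and the Cauchy–Schwarz inequality, the expected regret is at most

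$$D+r+\mathbb EA_T+\sqrt{6nkTL}.\tag{2}$$

**Step 3 (Shortfall).** For all $\delta>0$ and $0<\alpha\le1$,

$$D_t\le\alpha\delta+\frac1\alpha\cdot\frac{e_t(i_t^*)^2}{\delta+g_t(i_t^*)}.\tag{3}$$

Indeed, if $D_t>\alpha\delta$, then $e_t(i_t^*)=D_t+g_t(i_t^*)$ is at least $D_t$ and at least $\alpha(\delta+g_t(i_t^*))$.

Take $\delta=\delta_t$, and use $1/(\delta_t+g_t(i))\le np_t(i)/\delta_t$ together with (1). For every $x>0$ we obtain

$$\mathbb E\sum_tD_t\mathbf 1_{[T\delta_t\ge x]}\le\alpha(r+\mathbb EA_T)+\frac{6nkTL}{\alpha x}.\tag{4}$$

When $x=r$, the left side equals $D$.

Next, $D_t\le|e_t(i_t^*)|$, and $\varphi_t(i)\ge B_0/(2nT)$ if $B_0\ge4$. So (1) also gives

$$D\lesssim LT\sqrt{nk/B}.\tag{5}$$

If $B_0<4$, then (5) follows from $D\le T$.

For each reach, $\min\{1,\epsilon\}\lesssim L\epsilon_w$. If $\Lambda$ is empty, then $A_T=0$ and $\epsilon>1$, so (2), (4), (5) and $D\le T$ prove the theorem. This covers $w=0$. From now on, $\epsilon\le1$.

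**Step 4 (Reach $\infty$).** Let $Z_t(d)$ indicate that an audit of level $d$ at step $t$ would raise an alarm, and put $Y_t=\sum_{d\in\Lambda}dZ_t(d)$. Given everything that precedes the selection of the level, $A_t-A_{t-1}$ has mean $Y_t$.

Call $(t,d)$ *clean* if $t\ge h_d$ and the last $h_d$ steps lie in one piece. Let $U_t$ be the sum of the levels $d$ for which $(t,d)$ is not clean. For each $d$, at most $kh_d$ steps are not clean. Summing two geometric series,

$$\sum_tU_t\le\sum_{d\in\Lambda}\min\{dT,\,33kL/d\}\lesssim\sqrt{kTL}.$$

By the Azuma–Hoeffding inequality, the average of $b_s(i)-\beta_s(i)$ over a fixed window of length $h_d$ exceeds $d/4$ in absolute value with probability at most $2e^{-4L}$. There are at most $T^3$ choices of arm and window. Hence, with probability at least $1-1/T$, no such deviation occurs.

On this event, a clean pair has $Z_t(d)=1$ if $D_t\ge d$, and $Z_t(d)=0$ if $D_t<d/4$. It follows that

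$$Y_t\le8D_t+U_t,\qquad D_t\le2\epsilon+2Y_t+2U_t.$$

The complementary event contributes $O(1)$ to the expectations below. The first inequality gives

$$\mathbb EA_T\le8D+O(\sqrt{kTL}).\tag{6}$$

The increments of $A$ at the steps with $T\delta_t<x$ sum to at most $x+\epsilon T$. So the second inequality gives

$$\mathbb E\sum_tD_t\mathbf 1_{[T\delta_t<x]}\lesssim x+\epsilon T+\sqrt{kTL}.\tag{7}$$

Insert (6) into (4) with $\alpha=1/16$, so that the resulting term $D/2$ can be absorbed. Taking $x=r$ gives

$$D\lesssim r+\sqrt{kTL}+nkTL/r.$$

Taking $x=\sqrt{nkTL}$ and adding (7) gives

$$D\lesssim r+\sqrt{nkTL}+\epsilon T.$$

Together with (2), (5) and (6), these bounds prove the case $w=\infty$.

**Step 5 (Reach $1$: accuracy of the counters).** Let $S_t^d$ be the counter after step $t$, and let

$$W_t^d=\sum_{s<t}\sum_i\frac{e_s(i)^2}{d+g_s(i)}.$$

With $\xi_s=b_s-\beta_s$, we have, coordinatewise,

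$$(b_s-m_s)(b_{s+1}-m_s)=e_s^2+e_s\xi_s+(b_s-m_s)\xi_{s+1}+(b_s-m_s)(\beta_{s+1}-\beta_s).$$

The last term vanishes except at changes, so it contributes at most $nk/d$ to $|S_t^d-W_t^d|$. The rest of the difference is a sum of three martingales: one for each of the two middle terms, and one for the random choice of audits. Each has increments bounded by $K=8nT/(B_0d)$ and total conditional variance at most $V=4n^2T^2/(B_0d^2)$.

By Freedman's (1975) inequality, such a martingale ever exceeds $\sqrt{2Vz}+Kz$ in absolute value with probability at most $2e^{-z}$. Take $z=4L$, and note that $\epsilon\le1$ implies $L\le B_0$. For a large enough $C_0$, with probability at least $1-1/T$,

$$|S_t^d-W_t^d|\le(\epsilon^2T/2+nk)/d\qquad\text{for all }t\text{ and all }d\in\Lambda.$$

We work on this event. Its complement contributes at most $1$ to each of $D$ and $\mathbb EA_T$. For a level $d\ge\sqrt{2nk/T}$, the right side is at most $dT$. Hence $W_t^d\ge dT$ if the level has fired by step $t$, and $W_t^d\le3dT$ if it has not.

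**Step 6 (Reach $1$: regret).** Let $d_*$ be the smallest power of two that is at least $\max\{\epsilon,n\sqrt{kL/T}\}$. The bounds on $D$ and $A_T$ below that involve $d_*$ are trivial if $d_*>1$. In proving them, we may thus assume $d_*\in\Lambda$.

Let $\sigma$ be the first step with $A_\sigma\ge d_*T$, or $T$ if there is none. Level $d_*$ has not fired by step $\sigma-1$, and two further steps add at most $2n/d_*\le d_*T$ to $W^{d_*}$. Hence $W_{\sigma+1}^{d_*}\le4d_*T$. By (3), $\sum_{t\le\sigma}D_t\le5d_*T$. After step $\sigma$ we have $\delta_t\ge d_*$, so (4) gives

$$D\lesssim r+\mathbb EA_T+d_*T.\tag{8}$$

It remains to bound $A_T$. Suppose that $A_T=dT>\max\{r,\sqrt{2nkT}\}$. Then $A_T\le W_{T+1}^d$. Moreover, $\delta_s\le2d$ for all $s$, so

$$\frac1{d+g_s(i)}\le\frac{2np_s(i)}{\delta_s}.$$

This yields three bounds.

- Since $\delta_s\ge r/T$, we have $A_T\le2nTQ/r$.
- Since $W_{T+1}^d\le2nTQ/(B_0d)$ by scouting, we have $A_T\le T\sqrt{2nQ/B_0}$.
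- If $d\ge d_*$, splitting the sum at $\sigma$ gives $A_T\le4d_*T+2nQ/d_*$. This also holds if $d<d_*$.

Take expectations using (1), and combine with (2), (4), (5) and (8). The regret is at most a constant times

$$r+n\sqrt{kTL}+T\min\{n^2kL/r,\ nL\sqrt{k/B},\ \epsilon\}.$$

Replacing $r$ by $r\sqrt n$ completes the proof. □

## 5. Lower Bounds

### 5.1. A Coin That Hides Its Changes

A coin with bias $\mu$ produces signs $X\in\{-1,1\}$ with mean $\mu$. If its bias is redrawn uniformly from $\{-\Delta,\Delta\}$ after each toss, then the tosses are independent and fair. This takes a constant number of changes per toss. We need the same effect with only about $\Delta^2$ changes per toss.

The construction uses a hierarchy of increasingly large and increasingly rare biases. Each cancels what the observer has learned about the smaller ones. The allocation across scales resembles randomized multilevel debiasing (Rhee & Glynn, 2015).

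An observer *visits* the coin repeatedly and tosses it once or twice per visit. The observer's decisions may depend on earlier tosses and on independent randomness. The bias is hidden, and it may change only between visits.

**Lemma 5.1 (Hiding).** *Let $J\ge1$ be an integer, $\Delta=2^{-J}/8$, $0<q\le1/40$ and $v=14q\Delta^2(J+1)$. There is a randomized rule for choosing the bias $\mu\in[-1/8,1/8]$ with the following properties.*

*(a) At the start of each visit, conditionally on the earlier tosses,*

$$\mathbb E\mu=0,\qquad\mathbb E\mu^2\le v,\qquad P(\mu=\Delta)\ge q.$$

*(b) If the observer makes a bounded random number $N$ of tosses, the expected number of changes of bias is $O(q\Delta^2J^3\,\mathbb EN)$.*

*(c) Suppose that there are $T$ visits of one toss each, and let $\mu_u$ be the bias at visit $u$. Then the tosses $X_1,\dots,X_T$ are independent fair signs, and $\mathbb E[\mu_u^2\mid X_1,\dots,X_T]\le2v$ for every $u$.*

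*Proof.* **Step 1 (Construction).** The bias is either $0$ or belongs to a *level* $j\in\{0,\dots,J\}$, meaning that $|\mu|=2^j\Delta$. Let $M_j$ be the posterior mean of $\mu\mathbf 1_{[|\mu|\le2^j\Delta]}$ given the tosses so far, and let $M_{-1}=0$. Define tolerances and targets by

$$\theta_j=q\Delta2^{-j},\qquad M_0^*=2\theta_0,\qquad M_j^*=0\quad(j\ge1).$$

At the start of each visit we maintain the invariant that the posterior of each level is carried by one sign, and that

$$|M_j-M_j^*|<\theta_j\quad(j<J),\qquad M_J=0.\tag{9}$$

The invariant implies $|M_j-M_{j-1}|\le7\theta_j$. Hence level $j$ has posterior mass

$$|M_j-M_{j-1}|/(2^j\Delta)\le7q4^{-j}.$$

One toss multiplies any posterior mass by at most $9/7$. Throughout a visit, level $j$ therefore has mass at most $14q4^{-j}$, the bias $0$ has mass at least $1/2$, and the posterior mean of $\mu^2$ is at most $v$.

After a visit, let $j$ be the smallest index below $J$ at which (9) fails, or $J$ if there is none. Perform a *reset at level $j$* in two stages.

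1. *Empty.* If the bias is in a level $l\ge j$, set it to $0$. Let $\pi_0\ge1/2$ be the resulting posterior mass of $0$.
2. *Refill.* Put $z_j=M_j^*-M_{j-1}$, and $z_l=M_l^*-M_{l-1}^*$ for $l>j$. If the bias is $0$, move it to $\operatorname{sign}(z_l)2^l\Delta$ with probability $|z_l|/(2^l\Delta\pi_0)$, for each $l\ge j$.

Since $|z_l|\le7\theta_l$, these probabilities sum to less than $1$. The reset leaves $M_l$ unchanged for $l<j$ and makes $M_l=M_l^*$ for $l\ge j$. Thus it restores the invariant. Initially, start from bias $0$ and reset at level $0$. Property (a) follows from $M_J=0$ and $M_0>\theta_0$.

**Step 2 (Number of changes).** Under a toss, $M_j$ makes a martingale step. Since the toss is binary, the conditional variance of this step is

$$\frac{\operatorname{Cov}\big(\mu\mathbf 1_{[|\mu|\le2^j\Delta]},\,\mu\big)^2}{1-(\mathbb E\mu)^2}\le2v^2,$$

where all moments are posterior moments.

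The quantity $(M_j-M_j^*)^2$ starts at zero, and each toss raises it by at most $2v^2$ in expectation. No reset increases it. For $j<J$, a reset at level $j$ lowers it by at least $\theta_j^2$. So the expected number of resets at level $j<J$ is at most $2v^2\mathbb EN/\theta_j^2$.

A reset at level $j$ changes the bias only if the bias is in a level $l\ge j$ before or after it. Given the tosses, this has probability at most

$$\sum_{l\ge j}(14+7)q4^{-l}\le28q4^{-j}.$$

Each level $j<J$ thus causes at most $56v^2\mathbb EN/(q\Delta^2)\lesssim q\Delta^2J^2\mathbb EN$ changes in expectation. There are at most $N$ resets at level $J$, and $4^{-J}=64\Delta^2$. Summing over the levels proves (b).

**Step 3 (Hindsight).** The first claim of (c) follows from (a). For the second, fix the toss sequence $x$, and let $E$ be the event that $\mu_u$ is in level $j$. Let $\nu\ge u$ be the first visit after which level $j$ is emptied. It is determined by $x_{1:\nu}$. Until then, the bias neither enters nor leaves level $j$. If there is no such visit, then $P(E\mid x)\le14q4^{-j}$ by Step 1.

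Otherwise, let $Z\supseteq E$ be the event that the bias is $0$ just after this emptying. Given $Z$ and $x_{1:\nu}$, the later tosses are independent of $E$. Hence

$$P(E\mid x)\le P(E\mid Z,x)=\frac{P(E\mid x_{1:\nu})}{P(Z\mid x_{1:\nu})}\le28q4^{-j}.$$

Multiply by $4^j\Delta^2$ and sum over $j$. □

### 5.2. Regret Lower Bound

**Theorem 5.2.** *Suppose that Assumption 2.1 holds with $w\in\{0,1,\infty\}$. Fix any agent and any $k\le T/n$. Let $r=R(1)$ and $x=\min\{nk/r,\sqrt{nk/B},\epsilon_w\}$. Then*

$$R(k)\gtrsim r+\sqrt{nkT}+\frac{xT}{\ln^3(e/x)}\ \ge\ \frac{F_w(r,k)}{L^3}.$$

*Remark 2.* With reach $0$, every agent has linear regret as soon as $k\ge(R(1)+B)/n$. In particular, any algorithm without queries that has regret $\tilde O(\sqrt{nT})$ on stationary instances is defeated by $\tilde O(\sqrt{T/n})$ changes.

*Proof of Theorem 5.2.* We have $R(k)\ge r$. The second inequality holds because $x\ge1/T$. Step 1 treats the classical term, and the remaining steps treat the last term.

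**Step 1 (The term $\sqrt{nkT}$).** We adapt the argument of Auer et al. (2002). Take $k$ blocks of length $H=\lfloor T/k\rfloor$, keeping the last distribution for any remaining steps. Let $\gamma=\frac1{12}\sqrt{nk/T}$. In each block, independently, all arms are Bernoulli$(1/2)$ with probability $1/2$. Otherwise, one uniformly chosen arm has mean $1/2+\gamma$ instead.

Condition on the past at the start of block $j$. Let $N_j$ be the expected number of observations made during the block if all arms are fair. Each observation of the special arm in this block contributes at most $4\gamma^2$ to the relative entropy. By Pinsker's inequality and averaging over the arms, a special arm is played in an expected fraction at most $1/n+\gamma\sqrt{2N_j/n}$ of the block.

Since $\sum_j\mathbb EN_j\le2(T+B)\le4T$, Jensen's inequality bounds the average of these fractions by $3/4$. Thus $R(k)\ge\gamma Hk/8\gtrsim\sqrt{nkT}$. In particular, $r\gtrsim1$.

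**Step 2 (Two environments).** Put $\eta=1/800$ and $q=1/(40n)$. For a small absolute constant $c$, let $\Delta=2^{-J}/8$ be the largest power of two not exceeding $cx/\ln^3(e/x)$. Then $J\lesssim\ln(e/x)\ln(1/c)$. So $\kappa=\Delta J^3/x$ can be made as small as we wish by the choice of $c$. Note that

$$v\le\Delta^2J/n\le\kappa^2x^2/n.\tag{10}$$

Arm 1 always pays $1/2+\Delta/4$. Call the other arms *risky*. Under the stationary law $P_0$, they are independent Bernoulli$(1/2)$. Each risky play then costs $\Delta/4$. With $N=4r/(\eta\Delta)$, Markov's inequality gives

$$P_0(\text{more than }N\text{ risky plays})\le\eta.\tag{11}$$

Under $P_1$, each risky arm has its own independent coin from Lemma 5.1, and its reward at each step is $(1+X)/2$ for a toss $X$ with the current bias. We now specify what counts as a visit. The *view* of the agent consists of its randomness and its observations. We may assume that it never queries a known entry.

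*Reach $0$.* Each observation of a risky arm is a visit with one toss. By Lemma 5.1(a), the view has the same law under $P_0$ and $P_1$.

*Reach $1$.* Modify the agent so that, at step $t$, it reads $b_t(i)$ before any query of $b_{t-1}(i)$, and ignores the added readings when making decisions. It then uses at most $2B$ queries. The opponent can reconstruct the added readings from the original queries.

The observations of arm $i$ during one step form a visit. If $b_{t-1}(i)$ is still unseen at step $t$, then arm $i$ was not visited at step $t-1$. In that case its bias has not changed, and $b_{t-1}(i)$ has influenced nothing. So every visit consists of one or two fresh tosses with the current bias.

The first toss $X$ of a visit is fair. The second has conditional mean $X\,\mathbb E\mu^2$, which is at most $v$ in absolute value. There are at most $B$ second tosses. By the chain rule and (10), the relative entropy of the view under $P_1$ with respect to $P_0$ is at most $Bv^2\le\kappa^4$.

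*Reach $\infty$.* Only plays count as visits. Generate in advance, for each coin, the biases and tosses of $T$ visits. Let $P'$ be the law with these same runs, but with all unplayed risky rewards replaced by independent fair bits. By Lemma 5.1(c), the view has the same law under $P'$ and $P_0$.

Compare $P'$ with $P_1$ on the runs and the view jointly. A query of an unplayed entry with bias $\mu_u$ contributes $-\frac12\ln(1-\mu_u^2)\le\mu_u^2$ to the relative entropy. Under $P'$, given all the tosses of the runs, the choice of the entry is independent of the biases. Lemma 5.1(c) and (10) therefore give

$$\mathrm{KL}(P'\,\|\,P_1)\le2Bv\le2\kappa^2.$$

For reaches $0$ and $1$, set $P'=P_1$. For small $\kappa$, Pinsker's inequality now gives the following in all three cases. The laws $P'$ and $P_1$ are within $\eta$ in total variation, and so are the laws of the view under $P'$ and $P_0$. Moreover, under $P'$ the likelihood of the view factorizes over the coins. Given the view so far, the coins are thus independent, with the posteriors of Lemma 5.1.

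**Step 3 (Number of changes).** Work under $P'$, and stop at the step where the number of risky plays first exceeds $N$. By then there have been at most $N+1+2B\lesssim r/\Delta+B$ tosses in visits. By Lemma 5.1(b), the expected number of changes is at most a constant times

$$\frac{\Delta^2J^3}{n}\Big(\frac r\Delta+B\Big)\le\frac{\kappa xr+\kappa^2x^2B}{n}\le(\kappa+\kappa^2)k.$$

For small $\kappa$, it is therefore at most $\eta k$.

Let $G$ be the event that there are at most $N$ risky plays and fewer than $k$ changes in total. By (11), Step 2 and Markov's inequality, $P'(G^c)\le3\eta$.

**Step 4 (Regret).** Let $Y$ count the steps at which some coin has bias $\Delta$. By Lemma 5.1(a) and conditional independence,

$$\mathbb E'Y\ge\big(1-(1-q)^{n-1}\big)T\ge T/100.$$

Hence $\mathbb E_1[Y\mathbf 1_G]\ge T/100-4\eta T=T/200$.

Let the opponent follow $P_1$, but freeze all distributions when a $k$-th change would occur. This is a $k$-opponent, and it agrees with $P_1$ on $G$. Playing arm 1 at a step counted by $Y$ costs at least $\Delta/4$. Thus

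$$R(k)\ge\frac\Delta4\Big(\frac T{200}-N\Big)=\frac{\Delta T}{800}-800r.$$

Since $r\le R(k)$, we conclude that $R(k)\gtrsim\Delta T$. □

### 5.3. The Price of Not Knowing $k$

If $k$ is known, the reach-$0$ algorithm with $r=\sqrt{nkT}$ has regret $O(L\sqrt{nkT})$. By Theorem 5.2, this is optimal up to the factor $L$, for every reach. We therefore define the price of not knowing $k$ as

$$\rho_w=\inf_{\text{agents}}\ \max_{k\le T/n}\frac{R(k)}{\sqrt{nkT}}.$$

**Corollary 5.3.** *Under Assumption 2.1, let $\bar\rho=\min\{\sqrt{T/B},\,(\epsilon_w^2T/n)^{1/6}\}$. For $w\in\{0,\infty\}$,*

$$\bar\rho/L^3\lesssim\rho_w\lesssim L\bar\rho.$$

*For $w=1$, the same holds with an extra factor $\sqrt n$ in the upper bound.*

For fixed $n$ and $1\le B\le T$, this gives the following values, up to logarithmic factors.

| Reach | Price $\rho_w$ |
|---|---|
| $0$ | $\min\{T^{1/6},\ \sqrt{T/B}\}$ |
| $1$ | $\min\{(T/\sqrt B)^{1/6},\ \sqrt{T/B}\}$ |
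| $\infty$ | $(T/B)^{1/6}$ |

*Proof.* Put $y=\epsilon_w\sqrt{T/n}$, so that $1\le\bar\rho\le y^{1/3}$. For $r=\bar\rho\sqrt{nT}$, the last term of $F_w(r,k)$ divided by $\sqrt{nkT}$ equals

$$\min\{\sqrt k/\bar\rho,\ \sqrt{T/B},\ y/\sqrt k\}.\tag{12}$$

This is at most $\min\{\sqrt{T/B},\sqrt{y/\bar\rho}\}\le\bar\rho$, so Theorem 4.2 gives the upper bound.

For the lower bound, we may assume $R(1)\le\bar\rho\sqrt{nT}$. At $k=\lfloor\bar\rho^4\rfloor\le T/n$, the quantity (12) is at least $\bar\rho/\sqrt2$. Apply Theorem 5.2. □

### 5.4. Queries That Return a History

In Example 1.2, one query might return an entire price history. For long horizons, about $\sqrt{nT}$ such queries are necessary and sufficient to attain regret $\tilde O(\sqrt{nkT})$ for all $k$.

**Proposition 5.4.** *Suppose that a query of arm $i$ at step $t$ returns $b_1(i),\dots,b_t(i)$.*

*(a) With $B=\lceil\sqrt{nT}\rceil$, one agent has $R(k)\lesssim L\sqrt{nkT}$ for all $k\le T/n$.*

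*(b) There is an absolute constant $c>0$ such that the following holds. If $1\le\rho\le c(T/n)^{1/6}$ and $R(k)\le\rho\sqrt{nkT}$ for all $k\le T/n$, then $B\gtrsim\sqrt{nT}/\rho^3$.*

*Proof.* (a) A reach-$\infty$ audit now costs $n$ queries, so the expected cost of all audits is at most $2n/\epsilon$. The proof of Theorem 4.2 thus applies with $\epsilon=4n/B_0$ and $r=\sqrt{nT}$. Here $\epsilon T\lesssim L\sqrt{nT}$.

(b) We first show that, for $k\ge4$ and $r=R(1)$,

$$R(k)\gtrsim z:=\min\{T,\ nkT/r,\ nT/B\}.\tag{13}$$

Let $h=\lceil z/144\rceil$. If $h=1$, the claim holds because the first step alone forces $R(k)\ge1/2$. Otherwise, $h\le z/72$.

Consider the stationary instance in which arm 1 pays $3/4$ and the other arms are fair bits. The other arms are played at most $4r$ times in expectation. Take $\lfloor T/h\rfloor$ disjoint windows of length $h$. Call a pair consisting of an arm $i\ne1$ and a window *bad* if, during the window, arm $i$ is queried or is played at least $k-2$ times. There are at least $nT/(4h)$ pairs, and at most $B+8r/k$ are bad in expectation. So some pair is bad with probability at most $1/2$.

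Now modify that arm in that window. Give it a deterministic reward, chosen by a fair bit and redrawn after each of its first $k-2$ plays. This uses at most $k$ pieces. Until the pair becomes bad, the view has the same law as before, and each step has conditional expected regret at least $1/8$. Hence $R(k)\ge h/16$, which proves (13).

Take $k=\lceil K\rho^4\rceil$ for a large absolute constant $K$. If $c$ is small, then $k\le T/n$, and either of the first two terms in (13) would contradict $R(k)\le\rho\sqrt{nkT}$. So $nT/B\lesssim\rho\sqrt{nkT}$, as claimed. □

## 6. Discussions

Access to the past has the same value as secrecy. Suppose that the reach is $0$, but that the opponent sees only actions and rewards. The agent can then draw the schedule of reach-$\infty$ audits in advance and collect each window as it unfolds. An audit has no effect on play before it ends, so the proof of Theorem 4.2 is unchanged. Conversely, the opponent used for reach $\infty$ in Theorem 5.2 ignores the queries. Thus $F_\infty$ also describes secret queries, up to logarithmic factors.

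The reach-$\infty$ audit never looks back more than $B/n$ steps, so every reach $w\ge B/n$ is also described by $F_\infty$. We have not determined the trade-off for reaches strictly between $1$ and $B/n$. The factor $\sqrt n$ at reach $1$ and the exact logarithmic factors also remain open.

Our bounds are worst-case, and they count every change of distribution. It would be useful to have gap-dependent versions, as in Yu and Mannor (2009), and versions that count only the changes of the best arm.

## References

Abe, N., & Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, *32*, 48–77.

Auer, P., Gajane, P., & Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

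Avner, O., Mannor, S., & Shamir, O. (2012). Decoupling exploration and exploitation in multi-armed bandits. *ICML*.

Foster, D. J., Krishnamurthy, A., & Luo, H. (2019). Model selection for contextual bandits. *NeurIPS*.

Foster, D. J., & Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.*, *3*, 100–118.

Garivier, A., & Moulines, E. (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.

Herbster, M., & Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning*, *32*, 151–178.

Kong, W., & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Lu, Z., Zhang, Q., Chen, X., Zhang, F., Woodruff, D., & Hazan, E. (2024). Adaptive regret for bandits made possible: Two queries suffice. *ICLR*. arXiv:2401.09278.

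Marinov, T. V., & Zimmert, J. (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.

Qian, J., & Wei, C.-Y. (2026). Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.

Rhee, C.-H., & Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, *63*, 1026–1043.

Seldin, Y., Bartlett, P., Crammer, K., & Abbasi-Yadkori, Y. (2014). Prediction with limited advice and multiarmed bandits with paid observations. *ICML*.

*The price of recovery in linear bandits under predictable drift.* Preprint, arXiv:2612.50364.

von Neumann, J. (1941). Distribution of the ratio of the mean square successive difference to the variance. *Ann. Math. Statist.*, *12*, 367–395.

Wei, C.-Y., & Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.

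Yu, J. Y., & Mannor, S. (2009). Piecewise-stationary bandit problems with side observations. *ICML*.

Zhang, M. (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
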